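# MODALITY PRECISION IS SET BY RANK DISPLACEMENT: THE MINIMAX ERROR OF OMICS MODALITY GAIN FOR EVERY PAIR OF SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The value of an omics modality is commonly reported as a difference of two concordance indices, estimated from censored outcomes and a selectively assayed subsample. Recent work estimates this difference pair by pair and relates its precision to the fraction $q$ of pairs that the modality reorders. We ask how accurately any method can value a modality, given how it reorders patients. We determine the minimax absolute error, within universal constants, for every continuous score law, cohort size and level of overlap. The answer is one functional evaluated at two rank displacements: how far the modality moves a patient, and how far the patient moves when the omics are redrawn given the clinical record. Paired estimation is optimal under positive regression dependence, and applying it twice through a simulated score is optimal in general. Modalities with the same $q$ can need on the order of $q^{-1/2}$ or $q^{-1}$ assays. We also compute the paired-to-unpaired error ratio exactly for uninformative scores. Its first-order part crosses one at Spearman correlation $1/2$, which for Gaussian scores is $q\approx0.327$, near the reported empirical boundary of $0.31$.

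## 1 INTRODUCTION

A modality changes concordance only by changing the order of patients. *Modality Value Is a Paired Comparison* [1] builds an evaluation method on this observation. It weights the pairwise increment for acquisition and censoring, so that pairs whose order is unchanged contribute no weight noise. It then uses the discordance probability $q$ to choose between paired and unpaired estimation.

The number $q$ does not say how the reordering happens. One modality may move every patient slightly, while another moves a few patients across the whole cohort. Comparing two estimators also leaves open whether a third could do much better. In particular, the paired estimator makes no direct use of unassayed patients, whose outcomes and clinical scores are known.

We therefore ask: *given the way a modality reorders patients, how accurately can its value be known?*

**Contributions.**

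1. **The minimax error for every pair of scores** (Section 3, Appendices A.2–A.4). Theorem 1 gives matching finite-sample bounds. The score law is fixed and arbitrary, and no smoothness or non-degeneracy is assumed.
2. **When pairing is optimal** (Section 3, Appendix A.5). We determine the worst-case error of the paired estimator. It is minimax over every class defined by a stochastic bound on displacement, and for each score law with positive regression dependence.
3. **Three regimes of error** (Section 4). We identify when reporting zero is optimal, when reversed pairs are the scarce resource, and when Spearman's correlation governs the error.
4. **An exact selection boundary in a reference model** (Section 5, Appendix A.6). The formula allows estimated, truncated and self-normalised weights.

## 2 RELATED WORK

**Paired comparison and censoring.** DeLong et al. [2] and Kang et al. [3] estimate the variance of a difference of correlated discrimination measures. Uno et al. [4] correct concordance for censoring, and Breum and Martinussen [5] develop efficient estimators of discrimination measures. Their guarantees are asymptotic at a fixed law. The analysis in [1] concerns a single pair and is presented there as a variance proxy.

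**Semi-supervised U-statistics.** The closest optimality theory is that of Kim et al. [6], following Cannings and Fan [7]. They prove first-order lower bounds for general kernels and a second-order bound for the square of a mean. They leave sharper lower bounds for other, possibly degenerate, kernels open. The concordance increment approaches degeneracy as the two scores approach each other. For this kernel we cover every degree of degeneracy at every sample size, although only up to constants. Our two-step estimator uses the add-and-subtract principle of [6; 7; 8], with a conditional draw as in [9].

**Rank inequalities and lower-bound tools.** Diaconis and Graham [10] compare Kendall distance with mean displacement. Our Lemma 1 is a version restricted to a range of displacements and extended to triples. Clémençon et al. [11] use triples to control variance in ranking. Describing minimax error by a modulus follows Donoho and Liu [12]. To pass from ranks to numerical observations we use a theorem of Gravin, Sun and Tang [13]. The unweighted null covariance behind Section 5 is classical [14; 15].

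## 3 SETUP, ESTIMAND AND THEORY

**Setup.** There are $n\ge2$ independent, identically distributed patients. We always observe $Z=(X_c,\widetilde Y,\delta)$, where $X_c$ is the clinical block, $\widetilde Y=\min(T,C)$ and $\delta=\mathbf 1\{T\le C\}$. The ablated score $\eta^-$ is a known function of $X_c$. The full score $\eta^+$ is observed only when the acquisition indicator $A$ equals 1. Both scores and $T>0$ have continuous distributions.

Censoring is independent, with $G(t)=P(C\ge t)$ and $G(T)\ge g_0>0$. Acquisition occurs with probability $e(Z)$, which is at least $e_0>0$ for patients with positive follow-up (Appendix A.0). The effective numbers of followed and of assayed patients are
$$M=ng_0,\qquad N=ne_0g_0 .$$

**Estimand.** Put $h^\pm_{ij}=\mathbf 1\{\eta_i^\pm>\eta_j^\pm\}$ and $d_{ij}=h^+_{ij}-h^-_{ij}$. The modality value and discordance of [1] are
$$\Delta=E[d_{12}\mid T_1<T_2]=E[\operatorname{sgn}(T_2-T_1)\,d_{12}],\qquad q=E|d_{12}| .$$
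With $w_i=A_i/e(Z_i)$ and $k^*_{ij}=\delta_i\mathbf 1\{\widetilde Y_i<\widetilde Y_j\}/G(T_i)^2$, the paired estimator is
$$\hat\Delta^{\rm P}=\binom n2^{-1}\sum_{i<j}K_{ij},\qquad K_{ij}=w_iw_j(k^*_{ij}-k^*_{ji})\,d_{ij}.$$
This is the Horvitz–Thompson form of [1] with its denominator replaced by its expectation.

**Two displacements.** Let $U$ and $V$ be the population percentiles of $\eta^+$ and $\eta^-$, and let $Q$ be the law of $(X_c,U)$. Draw $U^\circ$ from the conditional law of $U$ given $X_c$, using fresh randomness. Define
$$L=|U-V|,\qquad L^\circ=|U-U^\circ| .$$
Thus $L$ is the total movement caused by the modality, and $L^\circ$ measures the movement that the clinical record cannot predict. Spearman's correlation between the scores is $\rho=1-6EL^2$.

**The displacement modulus.** For a random variable $L\in[0,1]$ and $N>0$, set
$$\boxed{\ \omega_N(L)=\sup\Big\{E[L\varphi]:\ 0\le\varphi\le1,\ \ N\,E\big[\min(1,NL)\,\varphi^2\big]\le1\Big\}.\ }$$
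Here $\varphi$ is any random variable defined jointly with $L$. By conditional Jensen, functions of $L$ suffice. The factor $\min(1,NL)$ is, up to constants, the chance that a move of length $L$ passes one of $N$ other patients.

**Minimax error.** Let $\mathcal P(Q)$ contain all laws satisfying the setup with the given $Q,e_0,g_0$. The outcome law and the numerical scale of $\eta^+$ are otherwise unrestricted. Define
$$R(Q)=\inf_{\hat\Delta}\ \sup_{P\in\mathcal P(Q)}E_P|\hat\Delta-\Delta| ,$$
where estimators may be randomised and may know $Q$, $e$ and $G$.

The *two-step paired estimator* simulates $U_i^\circ$ for every patient and adds two paired estimates. The first compares $\eta^+$ with $U^\circ$ on the assayed patients. The second compares $U^\circ$ with $\eta^-$ on all patients, with $w_i=1$.

**Theorem 1 (minimax error for every pair of scores).** *For all $Q,n,e_0,g_0$,*
$$\frac1{33}\big[\omega_M(L)+\omega_N(L^\circ)\big]\ \le\ R(Q)\ \le\ 24\big[\omega_M(L)+\omega_N(L^\circ)\big].$$
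*The two-step paired estimator is unbiased and satisfies the upper bound.*

Total movement is therefore paid for with followed patients, and only unpredictable movement is paid for with assays. The lower bound on the assay term holds even when the entire law of $(X_c,T)$ is known.

**Theorem 2 (the paired estimator).** *For all $Q,n,e_0,g_0$,*
$$\frac1{17}\,\omega_N(L)\ \le\ \sup_{P\in\mathcal P(Q)}E_P|\hat\Delta^{\rm P}-\Delta|\ \le\ 24\,\omega_N(L).$$
*The lower bound applies to every estimator that uses only the assayed patients.*

The paired estimator needs no knowledge of $Q$. In two broad settings it loses only a constant factor.

**Corollary 1 (when pairing is optimal).**

*(i) Suppose the law of $U$ given $X_c$ depends only on $V$, and $P(U\le u\mid V=v)$ is nonincreasing in $v$ for every $u$. Then $R(Q)\ge\omega_N(L)/32$.*

*(ii) Let $\Lambda$ be any random variable in $[0,1]$. Over all laws for which $L$ is stochastically at most $\Lambda$, the minimax error is at least $\omega_N(\Lambda)/192$, and the paired estimator has error at most $48\,\omega_N(\Lambda)$.*

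Part (i) includes positively correlated Gaussian scores when $X_c=\eta^-$. There, arbitrarily many unassayed patients improve the worst-case error by at most a constant factor. Some condition is necessary. If $U=1-V$ and $N\ge1$, then $L^\circ=0$ and $R(Q)\asymp M^{-1/2}$, whereas the paired estimator has worst-case error of order $N^{-1/2}$.

For numerical use, the following bound has better constants.

**Proposition 1 (a variance bound from the scores alone).** *For every law in $\mathcal P(Q)$,*
$$\operatorname{Var}\hat\Delta^{\rm P}\le\frac{2(1-\rho)}N+\frac{4q}{N^2},$$
*and the constant 2 cannot be reduced.*

## 4 THREE REGIMES OF VALUATION ERROR

Take $X_c=V$ and $N\ge1$, and consider two modalities.

- A *diffuse* modality divides $(0,1)$ into $k$ equal blocks and draws $U$ uniformly from the block containing $V$. Here $q=1/(2k)$.
- A *sparse* modality draws $U$ uniformly from $(0,1)$ with probability $\varepsilon$ and otherwise leaves $U=V$. Here $q\asymp\varepsilon$.

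Both satisfy Corollary 1(i). Appendix A.5 gives the following orders for $R(Q)$.

| Effective assays | Diffuse | Sparse |
|---|---|---|
| $N\le q^{-1/2}$ | $q$ | $q$ |
| $q^{-1/2}\le N\le q^{-1}$ | $\sqrt q/N$ | $q$ |
| $N\ge q^{-1}$ | $q/\sqrt N$ | $\sqrt{q/N}$ |

**R1: too few reversals are seen.** Since $|\Delta|\le q$, always reporting zero has error at most $q$. Wherever the table shows $q$, no method improves on this by more than a constant. Leaving this regime takes on the order of $q^{-1/2}$ assays for the diffuse modality and $q^{-1}$ for the sparse one.

**R2: reversed pairs are the scarce resource.** In the middle row, the diffuse sample contains about $N^2q$ reversed pairs. The optimal error is $q$ divided by the square root of that count. It falls as $1/N$ and is missed by a first-order variance calculation.

**R3: shared patients dominate.** In the last row, both errors have order $\sqrt{(1-\rho)/N}$. They differ by a factor $q^{-1/2}$, so no function of $q$ and $N$ describes the attainable accuracy.

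## 5 THE SELECTION BOUNDARY

The empirical rule of [1] prefers pairing when $q<0.306$, with interval $[0.258,0.374]$ for the threshold. This is a question about constants, which we answer exactly in a reference model.

Let $a_{ij}$ and $b_{ij}$, $i\ne j$, be the acquired-sample and full-fold pair weights, each normalised to sum to one. The paired Hájek estimate is $\sum a_{ij}d_{ij}$, and the unpaired estimate is $\sum a_{ij}h^+_{ij}-\sum b_{ij}h^-_{ij}$. As in [1], errors are measured against the complete-fold value $\sum b_{ij}d_{ij}$. Put
$$B_{ij}=(a_{ij}-b_{ij})-(a_{ji}-b_{ji}),\quad \alpha=\sum_i\Big(\sum_{j\ne i}B_{ij}\Big)^2,\quad\beta=\sum_{i<j}B_{ij}^2,\quad\lambda=\frac{3\beta}{\alpha+\beta}.$$

**Proposition 2 (exact error ratio).** *Suppose the i.i.d. score pairs are independent of the weight arrays, and $\beta>0$. Given the weights,*
$$\frac{\text{paired mean squared error}}{\text{unpaired mean squared error}}=(1-\lambda)\cdot2(1-\rho)+\lambda\cdot4q .$$
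*For $\lambda\le1$, pairing wins if $q<1/6$ and loses if $q>1/2$. Neither constant can be improved as $\lambda\to0$.*

The hypothesis holds when the scores are independent of outcomes and acquisition, and the weights are computed from the latter. Kaplan–Meier estimation, outcome-dependent acquisition and clipping are all allowed. The number $\lambda$ is the ratio of the single-pair terms to the whole unpaired mean squared error.

As $\lambda\to0$, the boundary becomes $\rho=1/2$. For Gaussian scores, $\rho=(6/\pi)\arcsin(\tfrac12\cos\pi q)$ [16], so the boundary is
$$q^*=\frac1\pi\arccos\Big(2\sin\frac\pi{12}\Big)\approx0.327 .$$
For every $\lambda\in[0,1]$, the Gaussian boundary lies between $1/4$ and $q^*$. The table compares this formula with the bins in Appendix A.5 of [1]. No parameter is fitted.

| Mean $q$ in bin | 0.089 | 0.144 | 0.215 | 0.275 | 0.326 | 0.449 |
|---|---|---|---|---|---|---|
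| Ratio reported in [1] | 0.11 | 0.37 | 0.47 | 0.78 | 1.35 | 2.29 |
| Single-pair proxy $1.67q$ | 0.15 | 0.24 | 0.36 | 0.46 | 0.54 | 0.75 |
| Gaussian $2(1-\rho)$ | 0.09 | 0.22 | 0.47 | 0.74 | 1.00 | 1.69 |

Those cohorts do not satisfy the independence hypothesis. The agreement suggests an explanation of their boundary but does not prove one.

## 6 LIMITATIONS

(1) The constants in Theorems 1 and 2 are not optimised, and the bounds are worst-case over outcome laws. Two of the lower-bound constructions use very irregular scales, so smoothness assumptions could reduce the error. (2) We take $e$ and $G$ as known. Appendix A.2 shows that relative weight errors of order $N^{-1/2}$ preserve the paired rate in probability. (3) The two-step estimator uses $Q$. A misspecified simulator leaves it unbiased but can make it suboptimal. (4) We do not require overlap for patients with zero follow-up, who belong to no comparable pair. If overlap is imposed on them too, our proof gives the assay lower bound with $ne_0$ in place of $N$, by taking no censoring.

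## 7 CONCLUSION

The attainable accuracy of modality valuation is determined, up to constants, by the distributions of two rank displacements. Pairing attains it under positive regression dependence, and pairing twice attains it for every known score law. Both displacements can be studied before any outcome is observed, so they can inform the size of a valuation study.

## REPRODUCIBILITY STATEMENT

Appendix A contains the proofs. No new experiments were run. The empirical numbers in Section 5 are quoted from [1].

## A PROOFS

### A.0 Preliminaries and assumptions

Write $X$ for all covariates and scores.

**(A1) Acquisition.** $P(A=1\mid X,T,C)=e(Z)$, and $e(Z)\ge e_0$ on $\{\widetilde Y>0\}$. We set $w=0$ when $A=0$.

**(A2) Censoring.** $C\in[0,\infty]$ is independent of $(X,T)$, and $G(T)\ge g_0$ almost surely.

Both assumptions remain true when $U^\circ$ is appended to $X$. Observing a raw omics block does not affect the lower bounds, since that block can be taken to be $\eta^+-\eta^-$.

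We use the standard two-point bound. If two data laws, possibly mixtures over the model, have targets $\Delta_\pm$, then every estimator has worst-case absolute error at least
$$\tfrac12|\Delta_+-\Delta_-|\,(1-\mathrm{TV}).\tag{1}$$
By Pinsker's inequality, $\mathrm{KL}\le\frac12$ implies $\mathrm{TV}\le\frac12$.

### A.1 Lemma 1 (crossings) and Lemma 2 (the modulus)

**Lemma 1.** *For measurable $D\subseteq[0,1]$,*
$$P\big(d_{12}\ne0,\ \max(L_1,L_2)\in D\big)\le6E[L;L\in D],$$
$$P\big(d_{12}d_{13}\ne0,\ \max(L_1,L_2,L_3)\in D\big)\le27E[L^2;L\in D].$$
*Moreover, $EL\le q\le6EL$.*

*Proof.* Let $J_i$ be the closed interval between $U_i$ and $V_i$. If $d_{ij}\neq0$, then $J_i$ and $J_j$ intersect. If also $L_i,L_j\le\ell$, then $V_j$ lies in an interval of length at most $3\ell$ determined by $J_i$ and $\ell$.

Choose which patient has the largest displacement $\ell$, in two or three ways, and condition on that patient. Reveal the others one at a time along the reversed pairs. Each new $V_j$ is uniform, so it falls in its required interval with conditional probability at most $3\ell$. This gives the constants $2\cdot3$ and $3\cdot9$.

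Finally, $U_1-V_1=E[d_{12}\mid X_1]$ gives $EL\le q$, and $D=[0,1]$ gives $q\le 6EL$. ∎

Define
$$\omega_N^{(1)}(L)=\sup\{E[L\varphi]:0\le\varphi\le1,\ NE\varphi^2\le1\},\qquad\omega_N^{(2)}(L)=\min\{EL,\sqrt{EL}/N\}.$$

**Lemma 2.** *(i) $\max(\omega^{(1)}_N,\omega_N^{(2)})\le\omega_N\le\omega^{(1)}_N+\omega_N^{(2)}$.*

*(ii) For $N\ge1$, $EL/\sqrt N\le\omega_N^{(1)}(L)\le\sqrt{EL^2/N}$.*

*(iii) If $E(L-t)_+\le E(L'-t)_+$ for all $t\ge0$, then $\omega_N(L)\le2\omega_N(L')$.*

*Proof.* We may assume $EL>0$.

(i) Every $\varphi$ feasible for $\omega_N^{(1)}$ is feasible for $\omega_N$. So is the constant $\min\{1,1/(N\sqrt{EL})\}$, whose value is $\omega_N^{(2)}$.

Conversely, let $\varphi$ be feasible for $\omega_N$. Then $\varphi\mathbf 1\{L\ge1/N\}$ is feasible for $\omega_N^{(1)}$. The remainder $\psi=\varphi\mathbf 1\{L<1/N\}$ satisfies $E[L\psi^2]\le N^{-2}$. Hence $E[L\psi]\le\omega_N^{(2)}$, by Cauchy–Schwarz and $\psi\le1$.

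(ii) Use $\varphi=N^{-1/2}$ for the lower bound and Cauchy–Schwarz for the upper bound.

(iii) By Strassen's theorem [17], the hypothesis yields a coupling with $L\le E[L'\mid L]$. Thus $E[L\varphi(L)]\le E[L'\varphi(L)]$, so $\omega_N^{(1)}(L)\le\omega_N^{(1)}(L')$. Also $EL\le EL'$, so $\omega_N^{(2)}(L)\le\omega_N^{(2)}(L')$. Apply (i). ∎

### A.2 Upper bounds in Theorems 1 and 2

**Weights.** Put $p=e_0g_0$ and $\gamma_i(t)=w_i\mathbf 1\{C_i\ge t\}/G(t)$. With $t_{ij}=\min(T_i,T_j)$, almost surely
$$K_{ij}=\gamma_i(t_{ij})\gamma_j(t_{ij})\operatorname{sgn}(T_j-T_i)\,d_{ij}.$$
Condition on all $(X_i,T_i)$. The processes $\gamma_i$ are then independent. By (A1) and (A2), at each time $t_{ij}$ they have mean 1 and second moment at most $1/p$. Hence $EK_{12}=\Delta$. Using Cauchy–Schwarz for the shared patient, the conditional means of $|K_{12}|$, $|K_{12}K_{13}|$ and $K_{12}^2$ are at most
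$$|d_{12}|,\qquad|d_{12}d_{13}|/p,\qquad|d_{12}|/p^2,\tag{2}$$
respectively. For any symmetric kernel $K'$, expanding the variance of its U-statistic gives
$$\operatorname{Var}\Big[\tbinom n2^{-1}\sum_{i<j}K'_{ij}\Big]\le\frac4nE|K'_{12}K'_{13}|+\frac4{n^2}E[(K'_{12})^2].\tag{3}$$

**Choosing a cutoff.** Write $\omega=\omega_N(L)$. If $NE\min(1,NL)\le1$, then $\omega=EL$. In that case (2) and Lemma 1 give $E|\hat\Delta^{\rm P}-\Delta|\le2q\le12\omega$.

Otherwise put $\bar L=\max(L,1/N)$, so that $\min(1,NL)=L/\bar L$. Let $\varphi_t=\min(1,\bar L/t)$. The quantity $NE[(L/\bar L)\varphi_t^2]$ is continuous in $t$, exceeds 1 at $t=1/N$, and tends to 0 as $t\to\infty$. Choose $t>1/N$ at which it equals 1.

Then $E[L\varphi_t]\le\omega$, and consequently
$$E[L;L>t]\le\omega,\qquad E[L\bar L;L\le t]\le t\omega,\qquad t\le N\omega.\tag{4}$$
The last inequality follows from $1=NE[(L/\bar L)\varphi_t^2]\le(N/t)E[L\varphi_t]$.

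**Splitting the kernel.** Let $K'_{ij}=K_{ij}\mathbf 1\{L_i,L_j\le t\}$. By (2), Lemma 1 and (4), $E|K_{12}-K'_{12}|\le6\omega$. The centred U-statistic of $K-K'$ therefore has mean absolute value at most $12\omega$.

By (2)–(4) and Lemma 1, the U-statistic of $K'$ has variance at most
$$\frac{108}NE[L^2;L\le t]+\frac{24}{N^2}E[L;L\le t]\le\frac{132}NE[L\bar L;L\le t]\le132\,\omega^2 .$$
Since $12+\sqrt{132}<24$, the upper bound in Theorem 2 follows.

**The two-step estimator.** The argument above applies to any two continuous scores. Apply it to $(U,U^\circ)$ with effective size $N$, and to $(U^\circ,V)$ with $w_i=1$ and effective size $M$. The two targets sum to $\Delta$, and $|U^\circ-V|$ has the law of $L$. This proves the upper bound in Theorem 1. ∎

**Estimated weights.** Suppose all pair weights, including their normalisation, have relative error at most $\epsilon$. The paired estimate then changes by at most $\epsilon\binom n2^{-1}\sum_{i<j}|K_{ij}|$. For $N\ge1$, the factor multiplying $\epsilon$ has mean $q\le6\sqrt N\omega$, by Lemmas 1 and 2. Thus $\epsilon=O_P(N^{-1/2})$ leaves the error $O_P(\omega)$.

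### A.3 Lemma 3 (hidden switches)

Consider the following experiment. Each patient has an i.i.d. background record, with the same law under two hypotheses $\pm$. The record contains:

- two uniform variables $S,O$, possibly dependent;
- an indicator $I\sim\mathrm{Bernoulli}(r/n)$, independent of $(S,O)$.

Let $\varphi$ be a function of $\ell=|S-O|$ that is feasible for $\omega_r(\ell)$. Given the record, a switch sets
$$W=S\ \text{ with probability }\tfrac12\pm\tfrac\varphi8,\qquad W=O\ \text{ otherwise}.$$
Assume that $W$ is uniform under both hypotheses. The statistician sees all records and the values $H(W_i)$ for $I_i=1$. The map $H:(0,1]\to(0,\infty)$ is strictly increasing and unknown.

**Lemma 3.** *If the targets $\Delta_\pm$ do not depend on $H$, every estimator has worst-case absolute error at least $|\Delta_+-\Delta_-|/4$.*

*Proof.* **Ranks carry little information.** First suppose that only the records and the ordering of $\{W_i:I_i=1\}$ are seen. Call $i$ *visible* if $I_i=1$ and the closed interval between $S_i$ and $O_i$ contains $S_j$ or $O_j$ for some $j\ne i$ with $I_j=1$. Visibility is a function of the records. Given a record with $I_i=1$, its probability is at most $\min(1,2r\ell_i)$.

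Replacing $W_i$ by $S_i$ for the invisible patients, one at a time, never changes the ordering. The ordering is therefore a function of the records and the visible switches.

For $0\le a\le\frac14$, the divergence between Bernoulli laws with means $\frac12\pm a$ is $2a\log\frac{1+2a}{1-2a}\le16a^2$. The chain rule and data processing give
$$\mathrm{KL}\le r\,E\big[\min(1,2r\ell)\,\varphi^2/4\big]\le\tfrac12 .$$
So the two laws of records and ordering have total variation distance at most $\frac12$.

**Numerical values add arbitrarily little.** We use Lemma 2.4 of [13]. It states that for every integer $m$ and $\epsilon>0$, there are random positive integers $s_1<\dots<s_m$ such that any two subsequences with fixed index sets of equal size have laws within total variation $\epsilon$.

Take $\epsilon<1/n$ and $m=\lceil1/\epsilon\rceil$. Let $\zeta_1,\dots,\zeta_m$ be independent uniforms, independent of $(s_j)$. Define, independently of the patients,
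$$H(u)=s_j+(1-\epsilon)\zeta_j+\epsilon(mu-j+1),\qquad j=\lceil mu\rceil .$$
This map is strictly increasing.

Fix $u_1<\dots<u_k$, with $k\le n$ and all gaps greater than $\epsilon$. These points have distinct indices $j$. The fractional parts of their images are independent, and each is within total variation $\epsilon$ of a uniform variable. Thus $(H(u_i))_{i\le k}$ is within $(n+1)\epsilon$ of $(s_i+\zeta_i)_{i\le k}$, whose law depends only on $k$.

The probability that some two $W_i$ are within $\epsilon$ is at most $n^2\epsilon$. Under either hypothesis, the data can therefore be simulated from the records and ordering, by the same rule, with total variation error at most $(n^2+n+1)\epsilon$. Apply (1) to the mixtures over $H$ and let $\epsilon\to0$. ∎

### A.4 Lower bounds in Theorems 1 and 2

Throughout, $C=\infty$ with probability $g_0$ and $C=0$ otherwise, and $e(Z)=e_0\mathbf 1\{\widetilde Y>0\}$. Then $(C,A)$ is independent of $(X,T)$. The functions $e$ and $G$ are the same under all hypotheses.

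**Step 1: $R(Q)\ge\omega_M^{(1)}(L)/9$.** Draw $(X_c,U)\sim Q$ and let $\eta^+=U$. For $\varphi$ feasible for $\omega_M^{(1)}(L)$, put $a=\operatorname{sgn}(U-V)\varphi(L)/3$. Given $X$, draw $S\in(0,1)$ with density $1\pm a(2s-1)$, and set $T=2-S$.

Direct integration gives $E[\operatorname{sgn}(S_1-S_2)\mid X_1,X_2]=\pm(a_1-a_2)/3$. Since $d$ is antisymmetric,
$$\Delta_\pm=\pm\tfrac23E[a(U-V)]=\pm\tfrac29E[L\varphi].$$
Only uncensored patients distinguish the hypotheses. Both densities are at least $2/3$, so bounding KL by $\chi^2$ gives $\mathrm{KL}\le2M\,Ea^2\le2/9$. Now apply (1).

**Step 2: $R(Q)\ge\omega_M^{(2)}(L)/8$.** We may assume $EL>0$. Keep the same scores, and let the record be $(X_c,U,C,A)$. Apply Lemma 3 with
$$(S,O)=(U,V),\quad I=\mathbf 1\{C=\infty\},\quad r=M,\quad\varphi=\min\{1,1/(M\sqrt{EL})\}.$$
Since $\varphi$ is constant, $W$ is uniform. Set $T=1/H(W)$. The actual observations are functions of those supplied in the lemma.

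Let $\theta=\frac12\pm\frac\varphi8$. A pair whose switches both choose $U$ contributes $q$ to $\Delta$ on average, and a pair whose switches both choose $V$ contributes $-q$. Hence
$$\Delta=\theta^2q-(1-\theta)^2q+2\theta(1-\theta)c,$$
where $c$ depends on neither $\theta$ nor $H$. It follows that $\Delta_+-\Delta_-=q\varphi/2\ge\omega_M^{(2)}(L)/2$, as required.

Steps 1 and 2, with Lemma 2(i), give
$$\omega_M(L)\le17R(Q).\tag{5}$$
For an estimator that uses only assayed patients, repeat both steps with $N$ in place of $M$ and $I=A$. This proves the lower bound in Theorem 2.

**Step 3: the assay term.** Draw $X_c$ from its law under $Q$. Given $X_c$, draw $S$ and $O$ independently from $Q(\cdot\mid X_c)$, so that $\ell=|S-O|$ has the law of $L^\circ$. Let the record be $(X_c,S,O,C,A)$. Apply Lemma 3 with $I=A$, $r=N$ and any feasible $\varphi(\ell)$, setting
$$T=2-S,\qquad U=W,\qquad\eta^+=H(W).$$
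Given $X_c$ and the unordered pair $\{S,O\}$, the variable $W$ is equally likely to be either element. Thus $(X_c,U)\sim Q$ under both hypotheses. The law of $(X_c,T)$ is also common to both, and so is the concordance of $\eta^-$.

It remains to separate the concordances of $\eta^+$. Let $\pi_\pm$ be the laws of $(W,S)$. Let $\pi_0=(\pi_++\pi_-)/2$, with distribution function $F$. This is the law under a fair switch, and its marginals are uniform. A fixed point $(u,s)$ is discordant with a draw from $\pi_0$ with probability
$$D(u,s)=u+s-2F(u,s).$$
The probability that two independent points are discordant is a symmetric bilinear form $\mathcal B$ in their laws. The concordance of $\eta^+$ is $1-\mathcal B(\pi_\pm,\pi_\pm)$. Therefore
$$\Delta_+-\Delta_-=2\mathcal B(\pi_--\pi_+,\pi_0)=\tfrac12E\big[\varphi\,\{D(O,S)-D(S,S)\}\big].$$
The pair $(S,O)$ is exchangeable and $\varphi$ is symmetric in it. We may therefore replace the expression in braces by its symmetrisation,
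$$F(S,S)+F(O,O)-F(S,O)-F(O,S)=\pi_0(J\times J),$$
where $J$ is the interval between $S$ and $O$.

The measure $\pi_0$ dominates one half of the uniform law on the diagonal, so $\pi_0(J\times J)\ge\ell/2$. Hence $\Delta_+-\Delta_-\ge E[\ell\varphi]/4$. Lemma 3, followed by a supremum over $\varphi$, gives
$$\omega_N(L^\circ)\le16R(Q).\tag{6}$$
Adding (5) and (6) completes Theorem 1. ∎

### A.5 Corollary 1 and the three regimes

**Part (i).** Write $F_s(u)=P(U\le u\mid V=s)$. Since $\int_0^1F_s(v)\,ds=v$,
$$P(U\le u,V\le v)-P(U\le u,U^\circ\le v)=\int_0^1\big[F_s(u)-F_v(u)\big]\big[\mathbf 1\{s\le v\}-F_s(v)\big]ds\ge0 .$$
Indeed, both factors are nonnegative for $s\le v$ and nonpositive for $s>v$.

For any uniform variables $U_1,U_2$ and $t\ge0$,
$$E(|U_1-U_2|-t)_+=\int_{\mathbb R}\big[P(U_1\le s,U_2>s+t)+P(U_2\le s,U_1>s+t)\big]ds .$$
The right side decreases when the joint distribution function increases. Thus $E(L-t)_+\le E(L^\circ-t)_+$. Lemma 2(iii) and (6) give $\omega_N(L)\le32R(Q)$.

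**Part (ii).** The upper bound follows from Theorem 2 and Lemma 2(iii).

For the lower bound, take $X_c=V$ independent of $\Lambda$. If $\Lambda=0$, set $U=V$. Otherwise divide $(0,1)$ into $k=\lceil1/\Lambda\rceil$ equal blocks and draw $U$ uniformly from the block containing $V$. This law satisfies (i), and
$$L\le\Lambda,\qquad E[L\mid\Lambda]\ge\Lambda/6,$$
since the conditional mean is $1/(3k)$ when $\Lambda>0$. Every $\varphi(\Lambda)$ feasible for $\omega_N(\Lambda)$ is then feasible for $\omega_N(L)$ and retains at least one sixth of its value. Apply (i). ∎

**The table in Section 4.** For the diffuse modality, $EL=2q/3$ and $L\le2q$. Lemma 2 gives
$$\omega_N(L)\asymp q/\sqrt N+\min\{q,\sqrt q/N\}.$$
For the sparse modality, $EL=\varepsilon/3$ and $EL^2=\varepsilon/6$. Lemma 2 and $\omega_N\le EL$ give $\omega_N(L)\lesssim\min\{\varepsilon,\sqrt{\varepsilon/N}\}$. The choice $\varphi=\min\{1,(N\varepsilon)^{-1/2}\}\mathbf 1\{L>0\}$ gives the reverse inequality.

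### A.6 Propositions 1 and 2

**Counting triples.** Let $p_j$ be the probability that three patients contain exactly $j$ reversed pairs. For each patient $i$ in the triple, consider the product $d_{ij}d_{ik}$. With two reversals, the three products are $1,0,0$. With three, they are $1,1,-1$. With fewer, all vanish. Hence
$$EL^2=E[d_{12}d_{13}]=\frac{p_2+p_3}3,\qquad E|d_{12}d_{13}|=\frac{p_2}3+p_3,\qquad q=\frac{p_1+2p_2+3p_3}3 .$$
Together with Jensen's inequality, these give
$$q^2\le E|d_{12}d_{13}|\le3EL^2=\frac{1-\rho}2\le\frac{3q}2 .\tag{7}$$
The resulting bounds $2q^2\le1-\rho\le3q$ are those of Durbin–Stuart and Daniels; see [16].

**Proof of Proposition 1.** Combine (2), (3) and (7).

For sharpness, take $e_0=g_0=1$ and let $U$ reverse $V$ within each half of $(0,1)$, so that $\rho=1/2$. Put $T=2-U$ on the lower half and $T=2-V$ on the upper half. Then $E[K_{12}\mid X_1,T_1]=\pm\frac12$ with equal probabilities. Thus $n\operatorname{Var}\hat\Delta^{\rm P}\to1=2(1-\rho)$. ∎

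**Proof of Proposition 2.** Since $\sum(a_{ij}-b_{ij})=0$, the paired and unpaired errors are
$$\sum_{i<j}B_{ij}d_{ij}\qquad\text{and}\qquad\sum_{i<j}B_{ij}\big(h^+_{ij}-\tfrac12\big).$$
For an antisymmetric kernel $g$ of the scores, put $\bar g_1=E[g_{12}\mid U_1,V_1]$. Disjoint pairs are independent and have mean zero. Separating identical pairs from pairs that share one patient gives, conditionally on the weights,
$$E\Big(\sum_{i<j}B_{ij}g_{ij}\Big)^2=\beta\,Eg_{12}^2+(\alpha-2\beta)\,E\bar g_1^2 .$$
For $g=d$, this equals $\beta q+(\alpha-2\beta)(1-\rho)/6$. For $g=h^+-\frac12$, it equals $\beta/4+(\alpha-2\beta)/12=(\alpha+\beta)/12$. Dividing proves the formula.

For $\lambda\le1$, (7) places the ratio between $4q^2$ and $6q$, which gives the two thresholds. Two families show that they are sharp as $\lambda\to0$.

- For $U=V+s\pmod1$, we have $q=2s(1-s)$ and $1-\rho=3q$. The limiting ratio $6q$ exceeds one as soon as $q>1/6$.
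- Reverse two disjoint intervals of length $s<1/2$ and leave the rest unchanged. Then $q=2s^2$ and the limiting ratio is $8s^3<1$, while $q\to1/2$ as $s\to1/2$. ∎
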